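# Sharp Regret Bounds for Product Ranking under Social Learning: From Exponential to Quadratic

Claude

*Autonomous unpublished manuscript*

A platform ranks $K$ products whose qualities are learned from reviews, and consumers pay a search cost $g(j)$ for position $j$. In a fluid model of this market, Maglaras, Scarsini, Shin and Vaccari give $e^{g(K)}/W$, where $W=\sum_j e^{-g(j)}$, as the order of the worst-case regret of both greedy and semi-greedy ranking. We obtain matching upper and lower bounds for every $K$, for a class of costs that includes all logarithmic and power costs. First, the greedy regret has order $e^{g(K)}+Kg(K)/W$, which corrects the earlier rate whenever $W$ is unbounded. Second, the semi-greedy policy has a sharp threshold. Below the prior weight, its bonus changes only constants. From the prior weight on, its regret is $O(K^2)$ for every search cost, and we find the exact order. Third, no policy achieves a smaller order once review counts may differ from their fluid values by a bounded amount.

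*Key words:* social learning, online reviews, product ranking, search cost, minimax regret

## 1. Introduction

### 1.1. Motivation

A product placed low on a list sells little and therefore collects few reviews. If its initial rating is too low, the error can last a long time. Maglaras et al. (2023), henceforth MSSV, measure the revenue lost in this way.¹ Their main results (Theorems 4.1 and 4.2 and Corollary 4.1) say that, under linear search costs, the loss from ranking by current ratings is exponential in the number of products. The exploration bonuses they analyze reduce it by a constant factor. We ask what the true worst case is, and how much of the loss can be avoided.

### 1.2. High-level Overview of the Model

We use the fluid model and the long-run regret of MSSV. Demand is multinomial logit. A rating averages the reviews with a prior worth at most $B_0$ reviews. The semi-greedy policy adds to each rating a bonus equal to $u$ divided by the number of reviews, prior included. The greedy policy is the case $u=0$. We drop two of the three assumptions behind the earlier theorems: equal prior weights, and a low prior for the best product. The third, equal prices, is removed in Appendix B at some loss of precision.

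### 1.3. Summary of the Main Results

Put $w_j=e^{-g(j)}$ and $W=w_1+\dots+w_K$, and define
$$
\Gamma_K=e^{g(K)}+\frac{Kg(K)}{W},\qquad
\Lambda_K=\frac1W\sum_{j=1}^K\frac{(K-j+1)\,w_j}{w_j+\dots+w_K}\le K^2 .
$$
Suppose that $g(j)$ is a convex function of $\log j$.

- For every fixed $u<B_0$, the worst-case regret has order $\Gamma_K$ (Theorem 4.1).
- For every $u\ge B_0$, it has order $u\Lambda_K$ (Theorem 4.2).
- If the number of favorable reviews can differ from its fluid value by $\varepsilon$, the minimax regret over all policies has order $\varepsilon\Lambda_K$ (Theorem 4.3).

The first lower bound and the last two upper bounds hold for every search cost. For $g(j)=\gamma(j-1)$, the regret falls from $\Theta(e^{\gamma K})$ to $\Theta(K^2)$ when $u$ reaches $B_0$.

### 1.4. Related Literature

The model, the two policies and the benchmark are due to MSSV, whose fluid approximation builds on Crapis et al. (2017). Abeliuk et al. (2016) solve the static ranking problem. Zhao (2021) analyzes optimistic ranking under social learning with consideration sets. Baek et al. (2026) find Bayes-optimal assortments when a single review reveals a product's quality.

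Lagrée et al. (2016) and Chen et al. (2026) study stochastic bandits with position effects, and the latter obtain minimax rates up to logarithms under logit demand. In those models consumers do not learn, and the regret bounds grow with the horizon. We know of no earlier improvement on the rates of MSSV.

Several of our tools are borrowed. Optimistic indices go back to Lai and Robbins (1985). Counting time by no-purchase events is the epoch device of Agrawal et al. (2019), and Baek et al. (2026) use a similar count. Lemma C.2 adapts the list-scheduling argument of Graham (1966). Keeping alternatives indistinguishable until a deadline is a familiar lower-bound device in non-stochastic bandits; see Brandt et al. (2022).

**Notation.** We write $\lesssim$ and $\gtrsim$ for inequalities up to a positive constant, and $\asymp$ when both hold. Constants depend only on the price in upper bounds, and on the price and $g(2)$ in lower bounds. We write $a\wedge b=\min(a,b)$.

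**The organization of the paper.** Section 2 states the model, and Section 3 gives an identity for the regret. Section 4 contains the main theorems, which Section 5 evaluates for standard costs. Extensions are in Appendix B and the main proofs in Appendix C.

## 2. Modeling Framework

### 2.1. Fluid Setting

There are $K\ge2$ products. Product $k$ has quality $q_k\in[0,1]$, price $p_k>0$, prior mean $\hat q_{k,0}\in[0,1]$ and prior weight $B_{k,0}\in(0,B_0]$. After $B_k$ sales it has $L_k(B_k)$ favorable reviews, and its rating is
$$
\hat q_k=\frac{B_{k,0}\hat q_{k,0}+L_k(B_k)}{B_{k,0}+B_k}.
$$
We call the review curves *$\varepsilon$-accurate* if they are nondecreasing and 1-Lipschitz, with $L_k(0)=0$ and $|L_k(b)-q_kb|\le\varepsilon$ for all $b$. The model of MSSV is the case $\varepsilon=0$, which we assume unless we say otherwise.

A ranking $z$ puts product $k$ in position $z_k$. The cost $g$ is strictly increasing, with $g(1)=0$. At time $t$ the platform uses a distribution $\Pi(t)$ over rankings. Sales start at zero and satisfy
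$$
\frac{dB_k}{dt}=\mathsf E_{\Pi(t)}\,d_k(\hat q,z),\qquad
d_k(\hat q,z)=\frac{w_{z_k}e^{\hat q_k-p_k}}{1+\sum_l w_{z_l}e^{\hat q_l-p_l}} .
$$
The following condition is used only where it is named.

**Assumption 2.1.** *There is a convex function $h$ on $[0,\infty)$ with $g(j)=h(\log j)$.*

### 2.2. The Platform's Ranking Problem

Normalize the commission to one. Let $R_T^\Pi=\sum_kp_kB_k(T)$, and let $R^*_T$ be its supremum over all controls for a given configuration $Q$ of qualities, priors and review curves. The regret is
$$
\mathfrak R_\Pi(Q)=\lim_{T\to\infty}\big(R_T^*-R_T^\Pi\big).
$$

Let $r=\max_z\sum_kp_kd_k(q,z)$, $v_k=e^{q_k-p_k}$ and $\theta_k=(p_k-r)v_k$. Then $\sum_kw_{z_k}\theta_k\le r$, with equality exactly for the optimal rankings. Like MSSV, we assume that the optimal ranking is unique; ties are treated in Appendix B.1. We can then label the products so that $\theta_1>\dots>\theta_K$. Except in Proposition 3.1 and Appendix B.2, all prices equal $p$, so that $q_1>\dots>q_K$.

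The semi-greedy policy with parameter $u\ge0$ sorts products by the index
$$
I_k=\hat q_k+\frac{u}{B_{k,0}+B_k}=q_k-\frac{a_k}{B_{k,0}+B_k},\qquad a_k=B_{k,0}(q_k-\hat q_{k,0})-u. \tag{2.1}
$$
Call product $k$ *rising* if $a_k>0$. A *trajectory* of the policy is a solution in which, at almost every time, every ranking used sorts the indices and the relative order of the rising products is not random.² Trajectories exist by Lemma C.1, and our bounds hold for all of them. We write $\mathfrak R^K_u$ for the supremum of the regret over configurations.

## 3. Preliminaries: A Change of Clock and a Regret Identity

Measure time by the mass $s=t-\sum_kB_k$ of consumers who have bought nothing. Dots denote derivatives in $s$. Let $\mathsf E$ denote expectation under $\Pi(t)$ reweighted in proportion to the no-purchase probability of each ranking. The reweighting does not change the support.

Define the *exposure* $x_k(s)=\int_0^s\mathsf E\,w_{z_k}\,ds'$. Then
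$$
\dot B_k=e^{\hat q_k-p_k}\dot x_k,\qquad w_Ks\le x_k\le s .
$$
Hence $B_k=F_k(x_k)$ for a function $F_k$ that does not depend on the control. It satisfies $e^{-p_k}\le F_k'\le e^{1-p_k}$, and $F_k'(x)\to v_k$ as $x\to\infty$.

The exposure withheld from the $m$ best products is
$$
D_m(s)=\sum_{k\le m}\big(w_ks-x_k(s)\big).
$$
It is nondecreasing in $s$, and we write $D_m$ for its limit. For a nonincreasing vector $y$ put
$$
\mathcal L(y)=\sum_{m<K}(y_m-y_{m+1})D_m=\int_0^\infty\mathsf E\sum_ky_k(w_k-w_{z_k})\,ds ,
$$
with $0\cdot\infty=0$. This functional is additive and vanishes on constant vectors.

**Proposition 3.1.** *For arbitrary prices, any $\varepsilon\ge0$ and any control, $\mathfrak R_\Pi(Q)=\mathcal L(\theta)$.*

With equal prices, $p-r=p/(1+\sum_kw_kv_k)$. Writing $\eta_m=q_m-q_{m+1}$, we obtain
$$
\mathfrak R_\Pi(Q)\asymp\frac{\mathcal L(q)}{W}=\frac1W\sum_{m<K}\eta_mD_m. \tag{3.1}
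$$

## 4. The Platform's Ranking Problem: Sharp Worst-Case Regret

### 4.1. Regret Analysis for the Greedy Policy

Our first theorem covers the greedy policy and all bonuses below the prior weight.

**Theorem 4.1.** *Let $0\le u<B_0$. For every search cost and every $K\ge2$,*
$$
\mathfrak R_u^K\gtrsim(B_0-u)\,\Gamma_K .
$$
*This remains true among configurations with $B_{k,0}=B_0$ for all $k$ and $\hat q_{1,0}=0$. Under Assumption 2.1,*
$$
\mathfrak R_u^K\lesssim B_0\,\Gamma_K .
$$

The configurations in the lower bound satisfy Assumption 4.1 of MSSV. Since $\Gamma_K\ge e^{g(K)}$, we have the following.

**Corollary 4.1.** *If $\sum_{j=1}^\infty e^{-g(j)}=\infty$, the worst-case greedy regret is not $O(e^{g(K)}/W)$. Thus Corollary 4.1 of MSSV fails for all such costs.*

The discrepancy comes from their Proposition 4.2, which takes one buried product to be the worst case. A simple example shows that burying many is worse.

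Let $g(j)=\log j$, $K=2m\ge4$ and $B_{k,0}=B_0$. Give the first $m$ products prior mean zero, with $q_1=1$ and $3/4=q_2>\dots>q_m\ge2/3$. Give the others correct priors and distinct qualities in $[1/3,1/2]$. The first $m$ products stay in the lower half until one of them has $B_0/2$ sales, which takes time $s\gtrsim B_0K$. Meanwhile $\dot D_m\gtrsim\log K$. By (3.1) the regret is $\gtrsim B_0K$, whereas their configuration gives order $K/\log K$.

### 4.2. Regret Analysis for the Semi-greedy Ranking Policy

Theorem 4.2 of MSSV concerns bonuses below $B_0$. When $u\ge B_0$, no index lies below the corresponding quality, and the growth rate changes.

**Theorem 4.2.** *Let $u\ge B_0$. For every search cost and every $K\ge2$,*
$$
\mathfrak R_u^K\lesssim u\,\Lambda_K\le uK^2 .
$$
*Under Assumption 2.1, $\mathfrak R_u^K\gtrsim u\,\Lambda_K$ for every $u>0$.*

The choice $u=B_0$ requires no knowledge of the search cost, the quality gaps or the horizon.

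### 4.3. Regret Analysis for Arbitrary Policies

The exact fluid model admits no positive lower bound over all policies. The ratio $L_k/B_k$ equals $q_k$ at every positive time, so sorting by it has zero regret. This rule relies on reading a quality from an infinitesimal fraction of one review. Any $\varepsilon>0$ excludes it.

A policy assigns a control to each configuration. It is *non-anticipating* if two configurations with the same priors generate the same sales on $[0,t]$ whenever their review curves agree up to the sales reached at time $t$ in one of them.

**Theorem 4.3.** *Let $\varepsilon>0$. Under Assumption 2.1,*
$$
\inf_\Pi\sup_Q\mathfrak R_\Pi(Q)\asymp\varepsilon\Lambda_K ,
$$
*where $\Pi$ ranges over non-anticipating policies and $Q$ over configurations with $\varepsilon$-accurate reviews. The upper bound holds for every search cost.*

## 5. Growth Rates for Standard Search Costs

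Table 1 lists the orders of growth in $K$, with all other parameters fixed. All four costs satisfy Assumption 2.1.

**Table 1. Worst-case regret.**

| $g(j)$ | Rate stated by MSSV | $u<B_0$ | $u\ge B_0$, and minimax for $\varepsilon>0$ |
|---|---|---|---|
| $\gamma\log j$, $\gamma<1$ | $K^{2\gamma-1}$ | $K^\gamma\log K$ | $K^\gamma$ |
| $\log j$ | $K/\log K$ | $K$ | $K\log\log K/\log K$ |
| $\gamma\log j$, $\gamma>1$ | $K^\gamma$ | $K^\gamma$ | $K\log K$ |
| $\gamma(j^\beta-1)$, $\beta>0$ | $e^{\gamma K^\beta}$ | $e^{\gamma K^\beta}$ | $K^{1+(\beta\wedge1)}$ |

For the last column, note that when $j\le K/2$ the ratio $(w_j+\dots+w_K)/w_j$ has order $K^{1-\gamma}j^\gamma$, $j\log(K/j)$, $j$ and $j^{1-(\beta\wedge1)}$, respectively. Each remaining summand in the definition of $\Lambda_K$ is $O(1)$ in the first three rows and $O(K^{\beta\wedge1})$ in the last.

We do not determine the leading constants, or the transition in which $u$ increases to $B_0$ as $K$ grows. Like the theorems of MSSV, ours concern the fluid model and not the market with random discrete consumers.

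## Endnotes

1. Statement numbers refer to the manuscript version, titled *Social Learning from Online Reviews with Product Choice*. We have not compared it with the journal text.
2. Some mixing is unavoidable, since either of two tied products with falling indices may drop below the other when placed first. The condition on rising products holds under any deterministic tie-breaking rule, including the alphabetical rule of MSSV.

## Appendix A: List of Symbols

The proofs use the following additional notation.

| Symbol | Meaning |
|---|---|
| $\delta_j$ | $w_j-w_{j+1}$, so that $\sum_{j<K}j\delta_j\le W$ |
| $S_j$ | $w_j+\dots+w_K$ |
| $\bar w_j$ | $S_j/(K-j+1)$, which decreases in $j$ |
| $\rho_j$ | $w_j/\bar w_j$, so that $W\Lambda_K=\sum_j\rho_j$ |
| $f(y)$ | $y^2/(1+y)$, increasing and convex on $[0,\infty)$ |

## Appendix B: Additional Theoretical Results

### B.1. Finite Horizons and Ties

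**Proposition B.1.** *With equal prices, for every control, every $T$ and every configuration, ties included,*
$$
R_T^*-R_T^\Pi\lesssim\frac{\mathcal L(q)+(B_0+\varepsilon)K(1+g(K))}{W}.
$$

*Proof.* Apply (C.1) below to $\Pi$ and to any competing control. Their no-purchase masses at time $T$ both lie between $T/(1+e^{1-p}W)$ and $T/(1+e^{-p}W)$. Their exposures therefore differ by a factor of at most $e/w_K$. Also
$$
|E_k'(x)|\le e^{1-p}|\hat q_k-q_k|\le e(B_0+\varepsilon)/x .
$$
Integrate between the two exposures, and use $p-r\lesssim1/W$. □

Our upper bounds on $\mathcal L(q)$ do not require distinct qualities. In particular, under linear costs the choice $u=B_0$ loses $O(B_0K^2)$ at every horizon, with or without ties.

### B.2. Worst-Case Regret with Different Prices

With different prices, a higher quality lowers $\theta_k$ when $p_k<r$, so we allow the bonus either sign. Let the platform use rankings $z$ that maximize $\sum_kp_kd_k(q',z)$ jointly with a vector $q'\in[0,1]^K$ subject to $|q_k'-\hat q_k|\le u/(B_{k,0}+B_k)$. Solutions exist by the theorem quoted in the proof of Lemma C.1.

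**Theorem B.1.** *Let all prices be at most $\bar p$ and let $u\ge B_0+\varepsilon$. For every search cost, this policy has regret at most $CuK^2(1+g(K))$, where $C$ depends only on $\bar p$.*

*Proof.* Let $\tilde r$ be the current maximum. The true $q$ is feasible, so $\tilde r\ge r$. Put $\theta_k'=(p_k-\tilde r)e^{q_k'-p_k}$. A maximizing pair also maximizes $\sum_kw_{z_k}\theta_k'$, with value $\tilde r$. Hence $z$ sorts $\theta'$, and with $A=2u\bar pe^{1+\bar p}$,
$$
0\le\theta_k'-\theta_k+(\tilde r-r)v_k\le A/x_k .
$$
Multiplying by $w_{z_k}$, summing and averaging gives
$$
(\tilde r-r)e^{-\bar p}W\le A\sum_l\dot x_l/x_l .
$$

Fix $m<K$, and put $\Delta=\theta_m-\theta_{m+1}$ and $X=4e^{1+\bar p}A/\Delta$. If $z_k\le m<k$, then $k$ is above one of the products $1,\dots,m$. Thus $\Delta\le A/x_k+e(\tilde r-r)$. Either $x_k\le X$, or $\sum_l\dot x_l/x_l\ge2W/X$. The second alternative implies
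$$
\sum_{l:\,x_l\le X}\dot x_l/x_l\ge W/X .
$$
The integral of the left side over $s\ge X$ is at most $Kg(K)$, because $x_l(X)\ge w_KX$. So the second alternative holds for a total time of at most $X+XKg(K)/W$.

Since $\dot D_m\le\mathsf E\sum_{z_k\le m<k}w_{z_k}\le W$, we get $D_m\le KX+WX+KXg(K)$. Multiply by $\Delta$, sum over $m$, and apply Proposition 3.1. □

We do not know whether this bound is sharp.

## Appendix C: Proofs for the Main Theoretical Results

### C.1. Proofs for Sections 2 and 3

**Lemma C.1.** *(i) The policy (2.1) has a trajectory. (ii) If each index is a continuous, strictly decreasing function of the product's own exposure, then sorting by index determines a unique exposure path.*

*Proof.* A differential inclusion has a solution if its right side is bounded and upper semicontinuous, with nonempty compact convex values (Aubin and Cellina 1984, Chapter 2). This applies to the convex hull of the vectors $(w_{z_k})_k$ over the rankings that sort continuous indices.

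(i) At a given state, group the products by equal index. Within each group put the rising products first, in a fixed order of nonincreasing $dI_k/dx_k$. Let the others follow, sorted by their current indices. Solve this inclusion. For a short time the groups stay apart and the rising products separate in the prescribed order, so the solution is a trajectory. Exposures are Lipschitz, so a trajectory on a bounded interval extends to its endpoint and can be continued. A maximal trajectory is therefore global.

(ii) For two solutions $x,x'$, let $U=\{k:x_k>x_k'\}$. If $k\in U$, $l\notin U$ and $I_k\ge I_l$, then $I_k'>I_l'$. Thus $U$ receives at least as much total weight in the second solution as in the first. Hence $\sum_k(x_k-x_k')^+$ cannot increase from zero, and symmetry gives $x=x'$. □

*Proof of Proposition 3.1.* Put $E_k(x)=F_k(x)-v_kx$. Let $s$ and $x$ be the state at time $T$, and let
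$$
\mathcal L_T=\sum_{m<K}(\theta_m-\theta_{m+1})D_m(s)=\sum_k\theta_k(w_ks-x_k)\ge0 .
$$
From $T=s+\sum_kF_k(x_k)$ and $r=\sum_kw_k\theta_k$,
$$
R_T^\Pi-rT=-\mathcal L_T+\sum_k(p_k-r)E_k(x_k). \tag{C.1}
$$

Let $s^0$ and $x_k^0=w_ks^0$ be the state at time $T$ under the static ranking $z_k=k$. In this proof, constants depend on $Q$ but not on $T$ or the control. The $\theta_k$ are distinct, so $|x_k-w_ks|=O(\mathcal L_T)$. The map $s\mapsto s+\sum_kF_k(w_ks)$ has derivative at least one, so $|s-s^0|=O(\mathcal L_T)$. Thus $|x_k-x_k^0|=O(\mathcal L_T)$.

Both exposures are at least $w_KT/(1+eW)$, and $E_k'(x)\to0$. By (C.1), the static ranking earns $(1+o(1))\mathcal L_T$ more than $\Pi$, uniformly over controls. It is therefore optimal for large $T$, as in Proposition 4.1 of MSSV, and the regret is $\lim_T\mathcal L_T=\mathcal L(\theta)$. □

### C.2. Proofs for Section 4

We use two elementary formulas. Writing $w_i=w_K+\sum_{j\ge i}\delta_j$ gives
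$$
\mathcal L(y)=\sum_{j<K}\delta_j\int_0^\infty\mathsf E\Big[\sum_{i\le j<z_i}(y_i-y_j)+\sum_{z_k\le j<k}(y_j-y_k)\Big]ds, \tag{C.2}
$$
since the two inner sums have equally many terms. At level $j$, we call the products in the first sum *omitted* and those in the second *intruders*.

Next, $D_m(s)=D_{m-1}(s)+w_ms-x_m$ and $\sum_{k\ge m}x_k=D_{m-1}(s)+S_ms$, where $D_0=0$. Hence, for every $s$,
$$
D_m\ge\frac{w_m}{S_m}\sum_{k\ge m}x_k(s)-x_m(s). \tag{C.3}
$$

#### C.2.1. Proofs for Section 4.1

*Proof of the upper bound in Theorem 4.1.* Put $A=2e^pB_0$. By (2.1), $|I_k-q_k|\le A/x_k$. Rising products also satisfy
$$
\dot I_k\ge(q_k-I_k)^2\dot x_k/A. \tag{C.4}
$$
Fix a level $j$ in (C.2), with $y=q$.

*Step 1: omitted products.* An omitted product $i$ lies below an intruder, so $q_i-q_j\le2A/(w_Ks)$. The omitted products therefore contribute at most $2Aj/w_K$ to the integral.

*Step 2: a common clock.* Fix $m\ge j$. Among products $1,\dots,m$, let the $j$th highest placed have index $\mu(s)$ and position $P$. Put $\xi(s)=\int_0^s\mathsf E\,w_P\,ds'$.

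Each $I_i\wedge q_m$ with $i\le m$ is nondecreasing, so $\mu\wedge q_m$ is nondecreasing. Thus $J=\{s:\mu(s)<q_m\}$ is an initial interval. We claim that, at almost every $s\in J$,
$$
k>m\ \text{ and }\ z_k<P\quad\Longrightarrow\quad q_m-q_k\le2A/\xi(s). \tag{C.5}
$$

On $J$, all products $i\le m$ with $I_i=\mu$ are rising. The identity $i$ of the product in position $P$ is therefore not random, and $\dot x_i=\dot\xi$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So (C.4) gives $\dot\mu\ge(q_m-\mu)^2\dot\xi/A$, which integrates to $q_m-\mu\le A/\xi$.

Now let $k$ be as in (C.5), so that $I_k\ge\mu$. If $I_k\le q_k$, the claim follows. Otherwise $I_k$ is strictly decreasing, and it exceeded $\mu$ at all earlier times. Then $x_k\ge\xi$ and $I_k-q_k\le A/\xi$, which proves the claim.

*Step 3: intruders.* For $\ell\in\mathbb Z$ and integers $d\ge0$, define
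$$
C_\ell=\{k>j:2^{-\ell}<q_j-q_k\le2^{1-\ell}\},\qquad N_{\ell,d}=\sum_{i=\ell-d}^{\ell+1}|C_i|,
$$
and put
$$
M_j=\max_{1\le n\le K-j}\frac{j\wedge n}{n\,w_{j+n}} .
$$
For a nonempty $C_\ell$, apply Step 2 with the last $m$ such that $q_j-q_m\le2^{-\ell-1}$. Each $k\in C_\ell$ has $q_m-q_k\ge(q_j-q_k)/2>2^{-\ell-1}$.

Outside $J$, an intruder $k\in C_\ell$ has $I_k\ge q_m$, so $x_k\le2A/(q_j-q_k)$. It receives weight at least $w_j$ while intruding. Its contribution outside $J$ is thus at most $2A/w_j\le2AM_j$.

Inside $J$, (C.5) shows that $C_\ell$ supplies intruders only while $\xi<2^{\ell+2}A$. Consider the period
$$
2^{\ell+1-d}A\le\xi<2^{\ell+2-d}A .
$$
By (C.5), every $k>m$ above position $P$ then has $2^{-\ell-1}<q_j-q_k\le2^{d-\ell+1}$. Hence $P\le j+N$, where $N=N_{\ell,d}$. The period lasts at most $2^{\ell+1-d}A/w_{j+N}$, and $C_\ell$ contributes at rate at most $2^{1-\ell}(j\wedge N)$. The product of these bounds is at most $4A\,2^{-d}NM_j$.

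Now $\sum_\ell N_{\ell,d}\le(d+2)K$ and $\sum_{d\ge0}(d+2)2^{-d}=6$. All intruders together therefore contribute at most $26AKM_j$.

*Step 4: summation.* Under Assumption 2.1, $\log(iw_i)$ is concave in $\log i$. So $iw_i\ge\min(jw_j,Kw_K)$ for $j\le i\le K$. Since $(j\wedge n)/n\le2j/(j+n)$,
$$
M_j\le\frac2{w_j}+\frac{2j}{Kw_K}.
$$
Finally, $\delta_j/w_j\le g(j+1)-g(j)$. Summing in (C.2) gives
$$
\mathcal L(q)\le54AW/w_K+52AKg(K),
$$
and (3.1) completes the proof. □

*Proof of the lower bound in Theorem 4.1.* Fix $K$ and let $\zeta\downarrow0$. Take $q_1=1$, $B_{k,0}=B_0$ and $\hat q_{k,0}=(k-1)\sqrt\zeta$. We use two families of gaps, $\eta_m=\zeta^m$ and $\eta_m=\zeta^{K-m}$. For small $\zeta$, all products are rising and start in reverse order of quality. With $\alpha=(B_0-u)e^{p-1}$,
$$
q_k-I_k=(1+o(1))\,\alpha/x_k\qquad\text{as }\zeta\to0\text{ and }s\to\infty. \tag{C.6}
$$

*Step 1: separation of time scales.* We show that there are $c,C>0$, independent of $\zeta$, with the following property. For $i<k$, product $i$ is strictly below $k$ until time $c/(q_i-q_k)$ and strictly above it after time $C/(q_i-q_k)$.

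The second assertion follows from $I_k<q_k$ and $q_i-I_i\le e^pB_0/(w_Ks)$.

For the first, let $\sigma$ be the first time at which $I_i=I_k$, and let $\omega=\max_jw_{j+1}/w_j<1$. At $\sigma$ we have $x_i\le\omega x_k$. As functions of sales, the two ratings differ by $o(1)$ uniformly. Thus $F_i^{-1}\ge\omega F_k^{-1}$ for small $\zeta$, and $B_i\le B_k$. Consequently
$$
O(\zeta)=q_i-q_k=\frac{a_i}{B_0+B_i}-\frac{a_k}{B_0+B_k}\ge\frac{B_0\sqrt\zeta}{B_0+B_k},
$$
so $\sigma\to\infty$. Now (C.6) gives $q_i-q_k\ge(1/\omega-1-o(1))\alpha/\sigma$, as required.

In the next two steps, fix $m<K$ and measure time and exposure in units of $\alpha/\eta_m$. By Step 1, the meeting times and exposures introduced there stay bounded away from zero and infinity. We work with their limits along an arbitrary convergent subsequence.

*Step 2: good products climb.* Let the gaps be $\eta_i=\zeta^i$. After an initial period of length $o(1)$, products $1,\dots,m-1$ hold the top positions and product $m$ is last. Products $m+1,\dots,K$ keep their relative order on every bounded interval.

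For $m\le j<K$, let $\sigma_j$ be the first time at which the index of $m$ meets that of the product holding position $j$ until then. Put $y_j=x_m(\sigma_j)$. By (C.6), $1=1/y_j-1/(w_j\sigma_j)$. Hence $y_j<1$, and
$$
w_j\sigma_j=\frac{y_j}{1-y_j},\qquad y_{K-1}=w_K\sigma_{K-1},\qquad 0\le y_j-y_{j+1}\le w_{j+1}(\sigma_j-\sigma_{j+1}).
$$
Substituting the first relation, at $j+1$, into the third gives
$$
\frac{\sigma_j/y_j}{\sigma_{j+1}/y_{j+1}}\ge1-t_j,\qquad t_j=\frac{y_{j+1}(y_j-y_{j+1})}{y_j}\le\min\Big(\frac14,\;y_j-y_{j+1}\Big).
$$
Since $1-t\ge4^{-t}$ on $[0,1/2]$, multiplication yields $\sigma_m/y_m\ge4^{-y_m}/w_K$. With $Y=w_m\sigma_m=y_m/(1-y_m)$,
$$
\frac{w_m}{w_K}\le\frac{4^{y_m}}{1-y_m}\le\frac{1+3y_m}{1-y_m}=1+4Y .
$$
In the present units, $D_m\ge w_m\sigma_m-y_m=f(Y)$. In the original units,
$$
\liminf_{\zeta\to0}\eta_mD_m\ge\alpha f\big((e^{g(K)-g(m)}-1)/4\big). \tag{C.7}
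$$

*Step 3: poor products fall.* Let the gaps be $\eta_i=\zeta^{K-i}$. After an initial period of length $o(1)$, products $1,\dots,m+1$ hold the top positions, with $m+1$ first. Products $1,\dots,m$ keep their relative order on every bounded interval.

For $1\le j\le m$, let $\sigma_j$ be the first time at which $m+1$ meets the product holding position $j+1$ until then. Put $y_j=x_{m+1}(\sigma_j)$ and $\sigma_0=y_0=0$. Now (C.6) gives $1=1/(w_{j+1}\sigma_j)-1/y_j$. Hence
$$
w_{j+1}\sigma_j=\frac{y_j}{1+y_j},\qquad y_j-y_{j-1}\ge w_j(\sigma_j-\sigma_{j-1})\ge0 .
$$
Since $f(y_j)=y_j-w_{j+1}\sigma_j$,
$$
f(y_j)-f(y_{j-1})\ge\delta_j\sigma_j=\Big(\frac{w_j}{w_{j+1}}-1\Big)\frac{y_j}{1+y_j}.
$$
Convexity and $f'(y)\le2y/(1+y)$ give
$$
2(y_j-y_{j-1})\ge w_j/w_{j+1}-1\ge g(j+1)-g(j).
$$
Thus $y_m\ge g(m+1)/2$. In the present units, $D_m\ge y_m-w_{m+1}\sigma_m=f(y_m)$, so
$$
\liminf_{\zeta\to0}\eta_mD_m\ge\alpha f\big(g(m+1)/2\big). \tag{C.8}
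$$

*Step 4: summation.* Put $\tau_k=e^{g(K)-g(k)}-1+g(k)$, and note that $\tau_k\ge g(K)\ge g(2)$. One of $(e^{g(K)-g(k)}-1)/4$ and $g(k)/2$ is at least $\tau_k/8$. Summing (C.7) and (C.8) over $m$ and averaging the two families gives
$$
\sup_Q\mathcal L(q)\ge\frac\alpha2\sum_{k=1}^Kf(\tau_k/8)\gtrsim\alpha\sum_{k=1}^K\big(e^{g(K)-g(k)}+g(K)\big)=\alpha W\Gamma_K .
$$
Apply (3.1). □

#### C.2.2. Proofs for Section 4.2

Consider any $q_1\ge\dots\ge q_K$ and weights $w_1>\dots>w_K>0$, not necessarily normalized. Call a path of random rankings *$A$-optimistic* if it sorts nonincreasing functions $I_k(s)$ that satisfy
$$
q_k\le I_k(s)\le q_k+A/x_k(s).
$$
Two facts are immediate.

- **(O1)** A product in the top $j$ positions has index at least $q_j$.
- **(O2)** For $\lambda>q_k$, product $k$ collects exposure at most $A/(\lambda-q_k)$ while $I_k\ge\lambda$.

**Lemma C.2.** *On an $A$-optimistic path, let $\lambda>q_n$. After time $4A/(\bar w_n(\lambda-q_n))$, every product $k\ge n$ has $I_k<\lambda$.*

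*Proof.* Call $k\ge n$ unfinished while $I_k\ge\lambda$. The set of unfinished products can only shrink. Each collects exposure at most $X=A/(\lambda-q_n)$ while unfinished. The $i$th highest of them is in position at most $n-1+i$.

Let $H$ be the number of positions $i\ge n$ with $w_i\ge\bar w_n/2$. These positions have total weight at least $S_n/2$. While at least $H$ products are unfinished, they jointly gain exposure at rate at least $S_n/2$. This lasts at most $2X/\bar w_n$. Afterwards each unfinished product gains exposure at rate at least $\bar w_n/2$, which lasts at most another $2X/\bar w_n$. □

**Lemma C.3.** *On an $A$-optimistic path, $\mathcal L(q)\le48A\sum_{j=1}^K\rho_j$.*

*Proof.* We use induction on $K$; the case $K=1$ is trivial. Terms with a zero quality gap contribute nothing and are ignored. Let $m$ be the last index with $S_m\ge W/2$. Then $m<K$, and
$$
\sum_{j\le m}\rho_j\ge\frac KW\sum_{j\le m}w_j>\frac K2,\qquad w_n\ge\bar w_n\ge\frac W{2K}\quad(n\le m). \tag{C.9}
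$$
Put $y_k=q_{k\wedge m}$ and $y_k'=q_k\wedge q_{m+1}$. By additivity,
$$
\mathcal L(q)=\eta_mD_m+\mathcal L(y')+\mathcal L(y).
$$

*Step 1: the middle gap.* The quantity $D_m$ is at most the exposure that products $k>m$ collect in the top $m$ positions. By (O1) and (O2), $\eta_mD_m\le AK$.

*Step 2: the lower products.* In each ranking, exchange the intruders at level $m$ with the omitted products, by any fixed rule. This reduces the integrand of $\mathcal L(y')$ by at most
$$
\mathsf E\sum_{z_k\le m<k}(q_{m+1}-q_k)w_{z_k}.
$$
By (O1) and (O2), the integral of this expression is at most $AK$.

All exchanged products have index at least $q_m$, so the new rankings sort the functions $I_k\wedge q_{m+1}$. The exposures of products $k>m$ have not increased. We thus have an $A$-optimistic path on products and positions $m+1,\dots,K$. By induction,
$$
\mathcal L(y')\le AK+48A\sum_{j>m}\rho_j .
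$$

*Step 3: omitted products in $\mathcal L(y)$.* Use (C.2). If $i$ is omitted at level $j$, some $k>j$ has $I_k\ge I_i\ge q_i$. Apply Lemma C.2 with $n=j\wedge m$ and $\lambda=q_i$. By (C.9), product $i$ contributes at most $8AK/W$ to the integral at level $j$. The total over $i$ and $j$ is at most $8AK$.

*Step 4: intruders in $\mathcal L(y)$.* Only levels $j<m$ contribute. Let $\nu(k)$ be the first position whose weight is at most $2w_{k\wedge m}$. The function $\nu$ is nondecreasing, and $\nu(k)\le k\wedge m$.

At a level $j\ge\nu(k)$, intruder $k$ contributes at most $A/w_j\le A/w_{k\wedge m}$, by (O1) and (O2). The $\delta_j$ with $\nu(k)\le j<k\wedge m$ sum to at most $w_{k\wedge m}$. These levels cost at most $A$ per product.

At a level $j<\nu(k)$, write
$$
y_j-y_k=(q_j-q_{\nu(k)})+(q_{\nu(k)}-y_k). \tag{C.10}
$$
The second term is at most $q_{\nu(k)}-q_k$, and
$$
\sum_{j<\nu(k)}\delta_j\mathbf 1\{z_k\le j\}\le w_{z_k}\mathbf 1\{z_k<\nu(k)\}.
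$$
By (O1) and (O2), this term also costs at most $A$ per product.

It remains to bound the first term of (C.10). Fix $j<m$ and define the nonincreasing function
$$
b(s)=m\wedge\max\{k:I_k(s)\ge q_j\}.
$$
There are at most $j$ intruders, and each has $k\wedge m\le b(s)$. So the first terms add up to at most $j(q_j-q_{\nu(b(s))})^+$.

While $b=m$, this rate is at most $j(q_j-q_m)$. By Lemma C.2 and (C.9), the period contributes at most $8AjK/W$.

For an integer $\ell\ge0$, consider the time interval on which $b<m$ and $2^\ell w_m\le w_b<2^{\ell+1}w_m$. If it is nonempty, let $k$ be the smallest value of $b$ on it. By monotonicity, $I_k\ge q_j$ throughout the interval. Hence $z_k\le b(s)$ and $\dot x_k\ge2^\ell w_m$. Also $w_k\le2w_{b(s)}$, so $\nu(b(s))\le k$ and the rate is at most $j(q_j-q_k)$. By (O2), the interval contributes at most $Aj/(2^\ell w_m)$. By (C.9), the sum over $\ell$ is at most $4AjK/W$.

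After weighting by $\delta_j$ and summing, the first term of (C.10) costs at most $12AK$.

*Step 5: summation.* Steps 3 and 4 give $\mathcal L(y)\le22AK$. Therefore
$$
\mathcal L(q)\le24AK+48A\sum_{j>m}\rho_j ,
$$
and the first inequality in (C.9) closes the induction. □

**Lemma C.4.** *Under Assumption 2.1, $\sum_j(\rho_j-1)\ge\sum_j(\sqrt{\rho_j}-1)^2\gtrsim\sum_j\rho_j$.*

*Proof.* The first inequality holds because $\rho_j\ge1$. Convexity gives $g(2j)-g(j)\ge g(2)$. For $j\le(K+1)/3$, at least half of the positions $j,\dots,K$ have index at least $2j$. Hence $\rho_j\ge2/(1+w_2)>1$. There are at least $K/4$ such $j$, so $\sum_j(\sqrt{\rho_j}-1)^2\gtrsim K$. Now use $\rho_j\le2(\sqrt{\rho_j}-1)^2+2$. □

*Proof of Theorem 4.2.* If $u\ge B_0$, then $0\le-a_k\le2u$ in (2.1). Every trajectory is thus $2ue^p$-optimistic. Lemma C.3 and (3.1) give the upper bound.

For the lower bound, take $q_1=1$, $\eta_m=\zeta^m$, correct priors and $B_{k,0}=B_0$. Let $\zeta\downarrow0$. Then $I_k=q_k+u/N_k$, where $N_k=B_0+v_kx_k$.

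Fix $m<K$ and put $\kappa=\sqrt{\rho_m}-1>0$. Let $\sigma$ be the time at which $N_m=\kappa u/(q_m-q_K)$. Suppose that $s\le\sigma$, $k>m$ and $(1+\kappa)N_k<N_m$. Then
$$
\frac u{N_k}-\frac u{N_m}>\frac{\kappa u}{N_m}\ge q_m-q_k ,
$$
so $k$ is above $m$. For small $\zeta$ this implies $(1+\kappa)\dot N_k\ge\dot N_m$. As $N_k=N_m$ initially, we conclude that $(1+\kappa)N_k\ge N_m$ on $[0,\sigma]$.

At time $\sigma$, therefore,
$$
x_m=(1+o(1))\frac{\kappa ue^{p-1}}{\eta_m},\qquad x_k\ge(1-o(1))\frac{x_m}{1+\kappa}\quad(k\ge m).
$$
By (C.3), $D_m\ge(\rho_m/(1+\kappa)-1-o(1))x_m=(\kappa-o(1))x_m$. Hence
$$
\liminf_{\zeta\to0}\mathcal L(q)\ge ue^{p-1}\sum_m(\sqrt{\rho_m}-1)^2 ,
$$
where the term $m=K$ is zero. Lemma C.4 and (3.1) complete the proof. □

#### C.2.3. Proofs for Section 4.3

*Proof of Theorem 4.3.* For the upper bound, sort by
$$
I_k=\min\Big\{1,\ \inf_{0<b\le B_k}\frac{L_k(b)+\varepsilon}{b}\Big\}+\frac{\varepsilon}{1+B_k}.
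$$
This index is continuous and strictly decreasing in $B_k$, and it uses only past reviews. By Lemma C.1(ii) it defines a non-anticipating policy. Since $q_k\le I_k\le q_k+3\varepsilon/B_k$, the path is $3\varepsilon e^p$-optimistic. Apply Lemma C.3 and (3.1).

For the lower bound, fix a policy and a small $\zeta>0$. Start with all qualities and prior means equal to $1/2$, and with $L_k(b)=b/2$. For $m=1,\dots,K-1$, modify the configuration as follows.

Run the policy on the current configuration until no-purchase time $s_m=\zeta^{-m}$. Among the unmodified products choose one with least exposure, and label it $m$. Its sales are $b_m=e^{1/2-p}x_m(s_m)$. Replace its quality and review curve by
$$
q_m=\frac12+\frac\varepsilon{b_m},\qquad L_m(b)=\frac b2+\frac{\varepsilon}{b_m}(b-b_m)^+ .
$$
The product that is never modified receives the label $K$.

For small $\zeta$, the final curves are $\varepsilon$-accurate and the qualities lie in $[0,1]$. Since $w_Ks_m\le x_m(s_m)\le s_m$, we have $b_{m+1}/b_m\to\infty$. Thus $q_1>\dots>q_K$ and $\eta_m=(1+o(1))\varepsilon/b_m$.

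The policy is non-anticipating, so neither the $m$th modification nor any later one changes the path up to $s_m$. In the final configuration, therefore, $x_k(s_m)\ge x_m(s_m)$ for all $k\ge m$. By (C.3), $D_m\ge(\rho_m-1)x_m(s_m)$, and so
$$
\liminf_{\zeta\to0}\mathcal L(q)\ge\varepsilon e^{p-1/2}\sum_m(\rho_m-1).
$$
Lemma C.4 and (3.1) give $\sup_Q\mathfrak R_\Pi(Q)\gtrsim\varepsilon\Lambda_K$. □
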